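\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{N_{\rm R}}
\newcommand{\NNR}{N_{\rm NR}}
\newcommand{\sNR}{\mathcal{N}_{\rm R}}
\newcommand{\sNNR}{\mathcal{N}_{\rm NR}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\Pavg}{P_{\rm avg}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\Ropt}{R^{\rm (opt)}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Bicriteria Approximation Scheme for Finite-Buffer Power Control and Scheduling under Hard Deadlines over On-Off Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink in which real-time (RT) users, whose packets expire after one slot, share a base station with non-real-time (NRT) users. Arrivals and on-off channels are independent Bernoulli processes with arbitrary user-dependent rates. The goal is to maximize the NRT sum throughput under delivery-ratio and power constraints. For buffers of $v+1$ packets, Ewaisha and Tepedelenlio\u{g}lu bound the throughput gap by a multiple of $1/v$ that grows linearly with the number of users $N$. We replace this bound, up to $\epsilon$, by the smallest gap that the given instance allows. Fix $\epsilon>0$, the packet length, the slot length and the peak power. On every feasible instance, our algorithm meets all constraints and comes within $\epsilon$ packets per slot of every causal policy whose buffers are $\epsilon$ packets smaller. It does not know the rates. Its work per slot is polynomial in $N$ and in the logarithm of the elapsed time, and its convergence time is polynomial in $N$ and $v$. Its gap is also $O(1/v)$ uniformly in $N$, with a constant that is always below the earlier one. The degree of the running-time polynomial depends on $\epsilon$ and is very large.
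\end{abstract}

\section{Introduction}

A base station often carries two kinds of traffic at once. Voice and live video produce real-time (RT) packets that are useless after a deadline. File transfers produce non-real-time (NRT) packets that can wait for a good channel or for a lightly loaded slot. Waiting saves power, but it takes buffer space. The throughput that can be offered to the NRT users therefore depends on the buffer size as well as on the power budget and the RT requirements.

Scheduling with hard deadlines and delivery ratios was formulated in \cite{HBK}, and NRT traffic was added in \cite{JS}. Work on the role of the buffers has followed three directions. The first seeks exactly optimal rules. For symmetric users at a fixed power, serving the longest connected queue minimizes delay \cite{TE}, and serving the connected queue with the fewest empty spaces minimizes overflow \cite{BM}. The second determines how fast the optimality gap can vanish as the backlog or the buffer grows, with the set of users held fixed \cite{BG,NeelyFast,NeelyEnergy,SN}. These results do not identify a near-best policy at a given buffer size. The third approximates the underlying Markov decision process (MDP), whose state space is exponential in the number of users. Heterogeneous weakly coupled MDPs have asymptotically optimal policies when the budgets grow in proportion to the number of users \cite{ZHW}, whereas the capacity of a slot does not grow. For a related model of matching queues, \cite{AAS} gives bicriteria approximation schemes when the number of queues is constant or the network is Euclidean of fixed dimension.

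The work closest to ours is that of Ewaisha and Tepedelenlio\u{g}lu \cite{ET}, extended in \cite{ETjournal}. They control the power of RT and NRT users jointly, and admit an NRT packet only when its queue is below a threshold $V$. Their main theorem \cite[Theorem 3]{ET} bounds the gap to the infinite-buffer optimum by $C_1/(LV)$, where $L$ is the packet length and $C_1$ grows linearly with the number of users. For a fixed buffer, the bound becomes vacuous as users are added. We are not aware of an earlier polynomial-time method for this model that approaches the best throughput attainable with a given buffer. For fixed packet length, slot length and peak power, our contributions are as follows:
\begin{itemize}
\item We give an algorithm whose gap is within $\epsilon$ of the smallest gap attainable with buffers that are $\epsilon$ packets smaller. This holds for every buffer size, every number of users and all Bernoulli rates for which the problem is feasible. The delivery and power constraints are met exactly as long-run expected averages, with no assumption of slack.
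\item We show that, for fixed $\epsilon$, the complexity and the convergence time are polynomial in the number of users. As in \cite{ET}, the rates need not be known.
\item We show that the same algorithm satisfies the bound of \cite{ET} with a smaller constant, which is bounded independently of the number of users.
\end{itemize}
The third item is a refinement of the usual drift argument. The first two rest on a reduction of the system to an MDP of polynomial size. We group the users into logarithmically many types and store the histogram of queue lengths of each type at a constant resolution.

Section \ref{Model} describes the system, and Section \ref{Problem} states the problem. Section \ref{Proposed} develops the algorithm and proves the main result, Theorem \ref{Main}. Section \ref{Comparison} compares the bounds, and Section \ref{Conclusion} concludes.

\section{System Model}
\label{Model}
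We use the model of \cite{ET}. A base station (BS) serves a set $\sNR$ of $\NR$ RT users and a set $\sNNR$ of $\NNR\geq1$ NRT users in slots of $T$ seconds. Let $N\triangleq\NR+\NNR$. The channel of user $i$ in slot $k$ is on, written $\gamma_i(k)=1$, with probability $p_i$. Otherwise $\gamma_i(k)=0$.

\subsection{Packet Arrival Model}
A packet of length $L$ arrives for user $i$ in slot $k$, written $a_i(k)=1$, with probability $\lambda_i$. All the variables $a_i(k)$ and $\gamma_i(k)$ are independent, and the BS sees those of slot $k$ before it acts. An RT packet must be sent whole in its arrival slot. We call an RT user \emph{ready} if $a_i(k)\gamma_i(k)=1$. An NRT packet is admitted or rejected as a whole, according to a binary decision $r_i(k)\leq a_i(k)$. Once admitted, it may be sent in pieces.

\subsection{Service Model}
The BS chooses durations $\mu_i(k)\geq0$ that sum to $T$, and powers $P_i(k)\in[0,\Pmax]$. We measure data in packets, so user $i$ can receive $\mu_i(k)\log(1+P_i(k)\gamma_i(k))/L$. The power used in the slot is $P(k)\triangleq\sum_i\mu_i(k)P_i(k)/T$.

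Let $\sS(k)$ be the set of RT users served, and let $\one_i(k)$ indicate that $i\in\sS(k)$. Let $x_i(k)$ be the amount sent to NRT user $i$. The NRT queues start empty and follow
\begin{equation}
Q_i(k+1)=Q_i(k)+r_i(k)-x_i(k)\geq0 .
\end{equation}
Thus we count only data that is actually in the queue. This agrees with \cite{ET} under its assumption that the scheduled queue never runs out, an assumption that we do not need. Define
\begin{equation}
m\triangleq\frac{T}{L}\log(1+\Pmax),\qquad c(z)\triangleq e^{zL/T}-1 .
\end{equation}

\begin{lma}
\label{Power}
A set $\sS$ of ready RT users, together with amounts $x_i$ for NRT users whose channels are on, fits in a slot if and only if $z\triangleq|\sS|+\sum_ix_i\leq m$. The least power needed is $c(z)$.
\end{lma}
\begin{proof}
Jensen's inequality gives $zL/T\leq\log(1+P(k))$, and $P(k)\leq\Pmax$. Conversely, use the common power $c(z)$ and durations proportional to the amounts.
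\end{proof}
From now on, every policy allocates power as in Lemma \ref{Power}.

\section{Problem Formulation}
\label{Problem}
A policy is any causal rule. It may be randomized and may depend on the whole history and on the rates. Given delivery ratios $q_i\in[0,1]$ and a budget $\Pavg\leq\Pmax$, the problem is
\begin{align}
\text{maximize }\ &\overline R\triangleq\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i\in\sNNR}\E[x_i(k)],\label{Prob}\\
\text{subject to }\ &\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[\one_i(k)]\geq\lambda_iq_i,\quad i\in\sNR,\label{RT}\\
&\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E[P(k)]\leq\Pavg.\label{Pow}
\end{align}
A policy is \emph{feasible} if it satisfies \eqref{RT} and \eqref{Pow}. We assume that a feasible policy exists, and write $\Ropt$ for the supremum of $\overline R$ over feasible policies.

A policy has \emph{threshold} $v$ if it admits a packet only when $Q_i(k)\leq v$. Equivalently, it works with buffers of
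\[
b\triangleq v+1
\]
packets. Its queues are bounded, so the queue stability required in \cite{ET} holds automatically. The algorithm of \cite{ET} has threshold $v=V/L$. Let $R^*(v)$ be the supremum of $\overline R$ over feasible policies with threshold $v$, so that $R^*(v)=0$ for $v<0$. The \emph{unavoidable gap} is the nonincreasing function
\begin{equation}
G(v)\triangleq\Ropt-R^*(v).
\end{equation}
No algorithm with threshold $v$ has a smaller gap, whatever its complexity. Our aim is to approach $G$ in polynomial time.

\section{Proposed Algorithm}
\label{Proposed}
Section \ref{Large} treats large buffers by Lyapunov optimization. Sections \ref{Types} and \ref{Rounded} reduce the case of bounded buffers to a linear program (LP). Sections \ref{Algs} and \ref{Optimality} combine the two cases and remove the need to know the rates.

\subsection{Virtual Queues and Large Buffers}
\label{Large}
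Algorithm \ref{AlgDrift} is the drift-plus-penalty rule \cite{NeelyBook} with the virtual queues of \cite{ET}. The difference is that the virtual queues receive a weight $\eta$, and that the drift is bounded using the capacity shared by all users. For a parameter $\theta>0$, put
\begin{equation}
\eta\triangleq\frac{2\theta}{\NR+\Pmax^2},\qquad C_2\triangleq\frac{\min\{m,\NNR\}+m^2}{2}.
\end{equation}
The virtual queues $Y_i$, $i\in\sNR$, and $X$ start at zero.

\begin{algorithm}
\caption{Weighted Drift Rule (One Slot)}
\label{AlgDrift}
\begin{algorithmic}[1]
\STATE Admit each NRT arrival whose queue has $Q_i\leq v$.
\STATE Choose a set $\sS$ of ready users and offers $s_i\geq0$ to NRT users that are on, with $z=|\sS|+\sum_is_i\leq m$, to maximize
\[
\textstyle\sum_iQ_is_i+\eta\sum_{i\in\sS}Y_i-\eta Xc(z).
\]
\STATE Serve $\sS$ and send $x_i=\min\{s_i,Q_i+r_i\}$.
\STATE Set $Y_i\leftarrow(Y_i+a_iq_i-\one_i)^+$ and $X\leftarrow(X+c(z)-\Pavg)^+$.
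\end{algorithmic}
\end{algorithm}

Step 2 takes $O(N\log N)$ operations. For each value of $|\sS|$, we take the ready users with the largest $Y_i$ and make an offer only to the longest connected queue. What remains is a scalar concave maximization with a closed-form solution.

\begin{thm}
\label{DriftThm}
For $v\geq0$ and $\theta>0$, Algorithm \ref{AlgDrift} is feasible and has $\overline R\geq\Ropt-(C_2+\theta)/(v+\frac12)$. Hence
\begin{equation}
G(v)\leq\frac{C_2}{v+1/2}.\label{Gbound}
\end{equation}
If $v>0$ and $\theta=C_2/(2v)$, the gap is at most $C_2/v$. In that case the expected averages over $K$ slots meet this bound and the constraints up to $O(bN/\sqrt K)$, with a constant that depends only on $m$ and $\Pmax$.
\end{thm}
\begin{proof}
Take a feasible policy with throughput $R$. The arrivals, channels and service decisions of a slot lie in a compact set, so their time-averaged laws have a weak limit point. This limit is a randomized rule that depends only on the current arrivals and channels. It meets the delivery and power constraints in expectation, and it offers mean amounts $\rho_i\in[0,\lambda_i]$ with $\sum_i\rho_i\geq R$.

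Let $\Phi\triangleq\frac12\sum_iQ_i^2+\frac\eta2(\sum_iY_i^2+X^2)$. Square the updates, and use $r_i^2=r_i$ and $\sum_is_i^2\leq m^2$. The change of $\Phi$ in one slot satisfies
\begin{align*}
\Delta\Phi&-(v+\tfrac12)\sum_ir_i\leq\frac{m^2}{2}+\theta+\sum_i(Q_i-v)r_i\\
&-\sum_iQ_is_i+\eta\sum_iY_i(a_iq_i-\one_i)+\eta X(c(z)-\Pavg).
\end{align*}
The algorithm minimizes the right side. Compare it with the limit rule, combined with independent admissions at rates $\rho_i$, and let $R$ tend to $\Ropt$. This gives
\begin{equation}
\E[\Delta\Phi]\leq(v+\tfrac12)\sum_i\E[r_i]+\frac{m^2}{2}+\theta-v\Ropt.\label{Drift}
\end{equation}
Sum \eqref{Drift} over $K$ slots, and use $\Phi\geq0$ and $\Ropt\leq\min\{m,\NNR\}$. The admitted rate is at least $\Ropt-(C_2+\theta)/(v+\frac12)$. At most $bN$ of the admitted data remains unsent.

The same sum gives $\E[\Phi(K+1)]\leq K(bN+m^2/2+\theta)$. Each virtual queue therefore has second moment at most
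\[
K(\NR+\Pmax^2)\left(1+\frac{bN+m^2/2}{\theta}\right).
\]
Its mean, divided by $K$, bounds the violation of the corresponding constraint. This proves feasibility and the stated rate. Letting $\theta\to0$ gives \eqref{Gbound}.
\end{proof}
Theorem \ref{DriftThm} makes the gap at most $\epsilon$ once $v$ exceeds a constant that does not depend on $N$. Only bounded buffers remain.

\subsection{Reduction to Few User Types}
\label{Types}
In this subsection and the next, fix a constant $v_0$, an accuracy $\beta\in(0,1]$ and a threshold $v\in[\beta,v_0]$. Define, in this order,
\begin{equation}
\begin{aligned}
D&\triangleq\lceil45b(m+2)/\beta^3\rceil,\qquad d\triangleq\lfloor bD\rfloor+1,\\
W_0&\triangleq\max\{4mD,\ 5m(2m+8)/\beta\},\\
J&\triangleq\lceil35b(W_0+1)/\beta\rceil,\\
Z&\triangleq\lceil5bdm(D+1)/\beta\rceil,\qquad\kappa\triangleq(J+2)Z .
\end{aligned}
\label{Constants}
\end{equation}
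All of these are bounded in terms of $m$, $v_0$ and $\beta$.

We will repeatedly let one system imitate another and correct the occasional discrepancy. The following definition assigns a price to a correction.

\begin{Def}
A \emph{relaxed policy} is a policy with threshold $v$ that may also, at any moment, overwrite an NRT queue with any value in $[0,b]$. Its \emph{score} is the NRT data it sends minus $b$ times the number of overwrites. Its \emph{follower} is the ordinary policy that sees the same inputs, admits an arrival whenever its own queue is at most $v$, and serves the same RT users. The follower sends each NRT user the same amount as the relaxed policy or, if it holds less, all that it holds.
\end{Def}

\begin{lma}
\label{Follower}
The follower never uses more power than the relaxed policy. If both start with the same queues, then on every sample path and up to every time the follower sends at least the score. Each queue that starts from a different value, and each outside change of a follower's queue within $[0,b]$, lowers this guarantee by at most $b$.
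\end{lma}
\begin{proof}
The power claim holds because $c$ is increasing. For one user, let $\Delta$ be the relaxed policy's queue minus the follower's queue. Put $\phi\triangleq\max\{\Delta,\Delta-\lfloor\Delta\rfloor\}\in[0,b]$, and note that $\phi=\Delta$ when $\Delta\geq0$.

If only the follower admits a packet, $\Delta$ falls by one and $\phi$ does not increase. If only the relaxed policy admits, then $\Delta<0$ before and $\Delta<1$ after. So $\phi$ is the fractional part of $\Delta$ at both times and is unchanged. If the follower sends $u>0$ less than the relaxed policy, it empties its queue. Then $\Delta$ falls by $u$ and remains nonnegative, so $\phi$ falls by $u$. An overwrite or an outside change raises $\phi$ by at most $b$. The total shortfall is thus at most the initial $\phi$ plus $b$ for each overwrite or outside change.
\end{proof}

We also use Madow's systematic sampling \cite{Madow}.

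\begin{lma}
\label{Round}
Let $u\in\mathbb R_+^n$ have a sum that is a multiple of $g>0$. There is a random vector $\hat u$, taking at most $n$ values, with the same sum and with mean $u$, such that each $\hat u_i$ is $u_i$ rounded up or down to a multiple of $g$. For any vector $u^0$ of multiples of $g$,
\[
\E\|\hat u-u\|_2^2\leq g\|u-u^0\|_1 .
\]
\end{lma}
\begin{proof}
Let $U_i$ be the partial sums of $u/g$, and let $\zeta$ be uniform on $[0,1)$. Take $\hat u_i=g(\lfloor U_i+\zeta\rfloor-\lfloor U_{i-1}+\zeta\rfloor)$. This has the stated sum, mean and range. The variance of $\hat u_i$ is the product of the distances from $u_i$ to its two roundings, which is at most $g|u_i-u_i^0|$.
\end{proof}

A \emph{grid policy} is a relaxed policy whose queues and amounts $x_i$ are multiples of $1/D$. Each of its queues takes one of $d$ \emph{levels}. A \emph{population} $I$ is a list of NRT users, each given by a pair $(\lambda_i,p_i)$. Let $F(I)$ be the supremum, over feasible grid policies for $I$, of the lower limit of the expected score per slot. The RT users and the constraints are held fixed. Write $I_0$ for the actual population.

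\begin{lma}
\label{Grid}
$F(I_0)\geq R^*(v-\beta)-\beta/5$.
\end{lma}
\begin{proof}
Run a feasible policy with threshold $v-\beta$, queues $Q_i$ and amounts $x_i$. We build a grid policy with queues $\tilde Q_i$. Put $e_i\triangleq\tilde Q_i-Q_i-\beta/2$. At the start of a slot, if $|e_i|>\beta/2-1/D$, overwrite $\tilde Q_i$ with a level for which $|e_i|\leq1/D$. This is possible because $Q_i\leq b-\beta$ and $D\geq8/\beta$. Afterwards
\begin{equation}
1/D\leq\tilde Q_i-Q_i\leq\beta\quad\text{for all }i.\label{Sandwich}
\end{equation}
Copy the admissions and the RT decisions. Scale the vector $x$ down to a vector $u$ whose sum is $\lfloor D\sum_ix_i\rfloor/D$, and send $\hat u$, given by Lemma \ref{Round} with $g=1/D$. These actions are legal by \eqref{Sandwich}, and because $\hat u_i=0$ whenever $x_i=0$. They use no more power, and they send at most $1/D$ less in total.

Service changes $e_i$ by $x_i-\hat u_i$. By Lemma \ref{Round} with $u^0=0$, the expected increase of $\sum_ie_i^2$ is at most
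\[
\frac{\beta}{D}+\frac1{D^2}+\frac mD\leq\frac{m+2}{D}.
\]
Each overwrite lowers $\sum_ie_i^2$ by at least $(\beta/2-1/D)^2-1/D^2\geq\beta^2/8$. The long-run rate of overwrites is thus at most $8(m+2)/(D\beta^2)$. The total loss is at most $9b(m+2)/(D\beta^2)\leq\beta/5$.
\end{proof}
Lemma \ref{Grid} is the only step that uses extra buffer space. We next simplify the population. Call $w_i\triangleq\min\{\lambda_i,p_i\}$ the \emph{activity} of user $i$.

\begin{lma}
\label{Change}
(a) Suppose that the users of $I$ can be matched to distinct users of $I'$ whose two rates are at least as large. Then every grid policy for $I$ can be run on $I'$, and $F(I')\geq F(I)$.

(b) Lowering $\lambda_i$ or $p_i$ by $\Delta$ lowers $F$ by at most $2b\Delta$.

(c) Deleting user $i$ lowers $F$ by at most $bw_i$.
\end{lma}
\begin{proof}
(a) Thin the inputs, that is, ignore arrivals and on states independently with suitable probabilities.

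(b) Restore the original law by adding fictitious arrivals or on states at rate $\Delta$. Replace the admission of a fictitious packet by an overwrite. Replace a transmission over a fictitious channel by an overwrite as well. This forfeits at most $b$ of data and does not increase the power.

(c) Simulate the user and omit its transmissions. Its contribution to the score is at most its number of arrivals, since an overwrite adds at most $b$ to its queue. The contribution is also at most $b$ times its number of on slots.
\end{proof}

\begin{lma}
\label{Saturate}
Let $U$ be a population with total activity $W\geq4mD$. Take any feasible policy, relaxed or not, for any population. Let $y(k)$ be its total NRT amount in slot $k$, rounded down to a multiple of $1/D$. Then $U$ has a feasible grid policy, with threshold $0$ and no overwrites, whose throughput is at least
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E[y(k)]-\frac{m(2m+8)}{W}.
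\]
This holds for every positive integer $D$.
\end{lma}
\begin{proof}
Simulate the given policy with the true RT inputs and internally generated NRT inputs, and copy its RT decisions. A user of $U$ admits an arrival exactly when its queue is empty. Call a slot \emph{good} if at least $mD$ users of $U$ start it with a nonempty queue and are on. In a good slot, send $1/D$ to each of $Dy(k)$ such users. In other slots, send no NRT data.

Let $w(k)$ be the total activity of the users that start slot $k$ empty. The expected number of admissions in the slot is at least $\E[w(k)]$, and at most $mK+|U|$ packets are admitted in $K$ slots. By Markov's inequality, the long-run average of $\Pr[w(k)>W/2]$ is at most $2m/W$.

Given a past with $w(k)\leq W/2$, the number of nonempty users that are on is a sum of independent Bernoulli variables with mean at least $W/2\geq2mD$. By Chebyshev's inequality, the slot fails to be good with probability at most $8/W$. A slot that is not good loses at most $m$.
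\end{proof}

We now transform $I_0$ in three steps. The third step is the linear grouping used for bin packing in \cite{FL}.
\begin{enumerate}
\item If the total activity exceeds $W_0$, keep only a subset of users whose total activity lies in $[W_0,W_0+1]$.
\item Delete the users with $w_i<1/(JN)$. For every other user, round the smaller of its two rates down to a power of $1-1/J$, choosing $\lambda_i$ in case of a tie. A \emph{class} consists of the users for which the same one of the two rates was rounded, to the same value. Call the other rate the \emph{free} rate.
\item Consider a class of $\nu$ users. If $\nu<J^2\kappa$, make each user a \emph{small type} by itself, with $g\triangleq1$. Otherwise put $g\triangleq\lfloor\nu/(J\kappa)\rfloor$ and sort the class by decreasing free rate. Form $J$ consecutive groups of $\kappa g$ users, starting from the top, and delete the remainder. Lower the free rates in each group to the group's minimum. Each group is a \emph{large type}.
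\end{enumerate}
Call the result $I^+$. Users of one type have identical rates, and each type has its own value of $g$. A large type has $(J+2)Zg$ users in $I^+$. Let $I^\circ$ and $I^-$ have the same types, but with $(J+1)Zg$ and $JZg$ users in each large type, respectively.

\begin{lma}
\label{Few}
There are $O(1+\log N)$ types, every grid policy for $I^+$ can be run on $I_0$, and $F(I^-)\geq F(I_0)-2\beta/5$.
\end{lma}
\begin{proof}
There are at most $2(J\log(JN)+2)$ classes, and each yields at most $J^2\kappa$ types. The second claim is Lemma \ref{Change}(a).

Step 1 costs at most $\beta/5$ by Lemma \ref{Saturate}. Step 2 costs at most $b/J+2b(W_0+1)/J$ by Lemma \ref{Change}(b) and (c).

For step 3, take a class that is grouped, and note that all its users have the same activity before and after grouping. Its first group has at most $\nu/J$ users, and its remainder has fewer than $J\kappa\leq\nu/J$. Delete both from the unrounded class. Each remaining group then has rates no larger than the rounded rates of the preceding group, so Lemma \ref{Change}(a) compares what is left with $I^+$. Passing from $I^+$ to $I^-$ deletes at most $2\nu/J$ further users of the class. By Lemma \ref{Change}(c), these deletions cost at most $4b(W_0+1)/J$ over all classes. The losses after step 1 add up to at most $7b(W_0+1)/J\leq\beta/5$.
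\end{proof}

\subsection{The Rounded System}
\label{Rounded}
The \emph{histogram} of a type lists how many of its users are at each level. Exact histograms could still give $N^{\Theta(\log N)}$ states. We therefore round them at random, preserving their means, in the spirit of Markov chain approximations \cite{KD}.

The \emph{rounded system} has population $I^\circ$. Between stages, the histogram entries of each type are multiples of its $g$. Rounding a histogram means applying Lemma \ref{Round} with this $g$ and with fresh randomness. It has no effect on a small type. A slot consists of the following stages.
\begin{enumerate}
\item An opening stage empties a \emph{shortlist} of RT users.
\item There is one stage for each type. The controller chooses how many users to \emph{open} at each level not exceeding $v$. Each open user that has an arrival admits it. The histogram of the type is then rounded.
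\item There is one stage for each RT user. The controller observes whether the user is ready. It may add that user to the shortlist if so, and it may remove users. The shortlist holds at most $\lfloor m\rfloor$ users.
\item In the service stage, the controller observes, for each type and level, the number of users that are on, truncated at $\lfloor mD\rfloor$. It serves a subset $\sS$ of the shortlist. It also sends multiples of $1/D$, not exceeding their levels, to users that are on, subject to $|\sS|+\sum_ix_i\leq m$. All histograms are then rounded.
\end{enumerate}
The truncation excludes no action, because at most $\lfloor mD\rfloor$ NRT users can be served. Scanning users one at a time to avoid an exponential state space is an idea used for auctions in \cite{Alaei}.

This is a finite MDP. Its state $\sigma$ consists of the stage, the histograms, the shortlist and the current observation. A type has at most $((J+1)Z+1)^d$ histograms and $(mD+1)^d$ observations. These are constants, and there are $O(1+\log N)$ types and at most $(N+1)^m$ shortlists. Hence the number of states is polynomial in $N$.

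An arrival stage has at most $(N+1)^d$ actions and as many arrival outcomes. A service action is a subset of the shortlist together with at most $mD$ triples of type, level and amount. Each rounding has at most $d$ outcomes. So the actions can be listed, and the transition probabilities $\Pr(\sigma'|\sigma,\alpha)$ computed from binomial probabilities, in polynomial time.

Following the usual treatment of constrained MDPs \cite{Altman}, let $\sF$ be the polytope of arrays $f(\sigma,\alpha)\geq0$ that give total mass one to each stage and satisfy
\begin{equation}
\sum_{\alpha}f(\sigma',\alpha)=\sum_{\sigma,\alpha}f(\sigma,\alpha)\Pr(\sigma'|\sigma,\alpha)\quad\text{for all }\sigma'.\label{Balance}
\end{equation}
Let $R(f)$, $P(f)$ and $S_i(f)$ be the means, under the service-stage part of $f$, of the NRT amount, the power and the indicator of $i\in\sS$. Our LP is
\begin{equation}
\begin{aligned}
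\text{maximize }\ &R(f)\quad\text{over }f\in\sF,\\
\text{subject to }\ &P(f)\leq\Pavg,\quad S_i(f)\geq\lambda_iq_i,\ i\in\sNR.
\end{aligned}
\label{LP}
\end{equation}
We need two standard facts.
\begin{itemize}
\item[(F1)] Under any control, every limit point of the expected state--action counts per slot lies in $\sF$. The controller may use side information, provided that each transition has the stated law given all information so far. Indeed, the expected counts satisfy \eqref{Balance} up to an error of one.
\item[(F2)] Given $f\in\sF$, draw the first state from the opening-stage marginal of $f$, and choose actions with probabilities proportional to $f(\sigma,\cdot)$. Do nothing in states of zero mass. By \eqref{Balance} and induction, each stage of every slot has the law prescribed by $f$.
\end{itemize}

A single rounding may move far more users than a slot can serve, so we cannot pay for it with overwrites. Instead, we let spare users absorb it. We couple two systems, a \emph{guest} and a \emph{host}, where the host has $Zg$ more users in each large type. One of them is the rounded system, and the other is an \emph{exact} system with individual queues on the grid. We use two cases:
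\begin{itemize}
\item[(A)] the guest is exact with population $I^-$, and the host is rounded;
\item[(B)] the guest is rounded, and the host is exact with population $I^+$.
\end{itemize}

For each type, let $e$ be the host's histogram minus the guest's. We start with $e\geq0$ and maintain this between stages. Before the arrivals or channels of a type are revealed, we can then pair each guest user with a distinct host user of that type at the same level. Paired users get the same input, admit the same packet and are sent the same amount. Unpaired host users admit nothing and are not served. These actions leave $e$ unchanged. In particular, $e=0$ at all times for small types.

For a large type, rounding changes $e$ but preserves its sum $Zg$. If some level $\ell$ now has $e_\ell<0$, choose a level $\ell'$ that maximizes $e$ and make a \emph{repair} in the exact system. In case (A), move one guest user from $\ell$ to $\ell'$. In case (B), move one host user from $\ell'$ to $\ell$. The required user exists because $e_\ell<0<e_{\ell'}$. Repeat until $e\geq0$.

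\begin{lma}
\label{Repair}
In both cases, and under any control, the expected number of repairs in $K$ slots is at most $\beta K/(5b)+2bdN$.
\end{lma}
\begin{proof}
Fix a large type. Initially $\|e\|_2^2\leq(Zg)^2$. A repair raises $e_\ell\leq-1$ by one and lowers $e_{\ell'}\geq Zg/d$ by one. It therefore changes $\|e\|_2^2$ by
\[
2e_\ell+2-2e_{\ell'}\leq-2Zg/d .
\]
In particular, each sequence of repairs ends.

Call an admission, or a positive transmission to one user, a \emph{move}. If the type makes $n$ moves in a stage, the rounded system's histogram is displaced by at most $2n$ in $\ell_1$ norm from a vector of multiples of $g$. The rounding error has conditional mean zero. By Lemma \ref{Round}, it raises the expectation of $\|e\|_2^2$ by at most $2gn$. Thus, for this type,
\[
\E[\text{repairs}]\leq\frac{dZg}{2}+\frac dZ\,\E[\text{moves}].
\]

Now sum over the large types. The numbers $Zg$ add up to at most $N$. There are at most $mDK$ positive transmissions. The total content of the rounded system lies in $[0,bN]$, and rounding preserves its mean. Hence the expected number of admissions is at most $mK+bN$. The expected number of repairs is therefore at most $dm(D+1)K/Z+2bdN$, and \eqref{Constants} completes the proof.
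\end{proof}
Lemma \ref{Repair} charges repairs only to data that is actually admitted or sent. This is why their long-run rate does not grow with the number of types or with the number of connected users.

\subsection{Proposed Algorithm}
\label{Algs}
Algorithm \ref{AlgLP} implements case (B) when the rates are known. The BS sees all inputs at the start of the slot, but consults each one only at the stage where it is needed.

\begin{algorithm}
\caption{Bounded Buffers with Known Rates}
\label{AlgLP}
\begin{algorithmic}[1]
\STATE Build the types and find an optimal solution $f$ of \eqref{LP}.
\STATE Draw the first state of the rounded system as in (F2). Give the users of $I^+$ simulated queues with $e\geq0$ for every type. These queues form the host.
\FOR{each slot}
\STATE Thin the NRT inputs to the rates of $I^+$.
\STATE Run the rounded system as the guest, with actions drawn as in (F2), on these inputs and the true RT inputs. Update and repair the host.
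\STATE In the real system, act as the follower of the host.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{AlgMain} is the full algorithm. Given $\epsilon\in(0,1]$, it uses
\begin{equation}
v_0\triangleq\frac{m+m^2}{2\epsilon},\quad\beta\triangleq\min\left\{\epsilon,\frac14,\frac{m^2}{2v_0(4v_0+1)}\right\},\label{Beta}
\end{equation}
together with $H_n\triangleq\lceil n^{1/6}\rceil$ and $\delta_n\triangleq2NH_nn^{-1/3}$.

\begin{algorithm}
\caption{Scheduling and Power Allocation}
\label{AlgMain}
\begin{algorithmic}[1]
\IF{$v\geq v_0$ or $v<\epsilon$}
\STATE Run Algorithm \ref{AlgDrift} with $\theta=C_2/(2v)$.
\ELSE
\FOR{epoch $n=1,2,\dots$}
\STATE Let $\hat\lambda_i,\hat p_i$ be the empirical rates so far (zero if $n=1$).
\STATE Run Algorithm \ref{AlgLP} afresh for $H_n$ slots with these rates, delivery targets $\hat\lambda_iq_i-3\delta_n$ and power budget $\Pavg+2\delta_n\Pmax$. Stay idle if the LP is infeasible.
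\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of Proposed Algorithm}
\label{Optimality}
We first treat known rates. In the next theorem, the delivery targets $\lambda_iq_i$ and the budget $\Pavg$ may be replaced by any numbers for which the problem is feasible.

\begin{thm}
\label{Known}
Fix $m$, $v_0$ and $\beta\in(0,1]$, and let $v\in[\beta,v_0]$. If the problem is feasible, then \eqref{LP} is a feasible LP of size polynomial in $N$. Algorithm \ref{AlgLP} has threshold $v$ and meets the delivery and power constraints in expectation in every slot. From any initial queues in $[0,b]$, the expected NRT data that it sends in $K$ slots is at least
\[
K\left(R^*(v-\beta)-\beta\right)-O(N).
\]
\end{thm}
\begin{proof}
The size was bounded in Section \ref{Rounded}. We first bound the value of the LP from below, and then show that the algorithm nearly attains it.

Take a feasible grid policy for $I^-$ with long-run score $\rho$, and nonnegative weights $y_{\rm R}$, $y_{\rm P}$ and $y_i$, $i\in\sNR$. Use the follower of this policy as the guest in case (A). The repairs are outside changes to the follower's queues, which stay on the grid. The follower admits whenever it can. So the host opens exactly the users paired with guest users at levels not exceeding $v$, and this choice uses no unrevealed input.

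Let the host keep on its shortlist the ready users with the largest weights $y_i$, up to $\lfloor m\rfloor$ of them. When the guest serves a set $\sS$, the host serves the $|\sS|$ heaviest users on the shortlist. The host then sends the same NRT amount and uses the same power as the guest, and its value of $\sum_iy_i\one_i$ is at least as large. Every transition of the host is driven by fresh inputs, so (F1) applies. By Lemmas \ref{Follower} and \ref{Repair}, some $f\in\sF$ satisfies
\begin{multline*}
y_{\rm R}R(f)-y_{\rm P}P(f)+\sum_iy_iS_i(f)\\
\geq y_{\rm R}(\rho-\beta/5)-y_{\rm P}\Pavg+\sum_iy_i\lambda_iq_i .
\end{multline*}

Consider the set of vectors that lie coordinatewise below $(R(f),-P(f),(S_i(f))_i)$ for some $f\in\sF$. It is closed and convex, and any point outside it is strictly separated from it by nonnegative weights. Since the weights above were arbitrary, the set contains $(\rho-\beta/5,-\Pavg,(\lambda_iq_i)_i)$. Hence \eqref{LP} is feasible. Let $\rho$ tend to $F(I^-)$. By Lemmas \ref{Grid} and \ref{Few}, an optimal $f$ has
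\begin{equation}
R(f)\geq F(I^-)-\beta/5\geq R^*(v-\beta)-4\beta/5.\label{Value}
\end{equation}

In Algorithm \ref{AlgLP}, pairings are chosen before the corresponding inputs are consulted, and the users of a type have independent and identically distributed thinned inputs. So the guest evolves exactly as the rounded system. By (F2), in every slot the host serves RT user $i$ with probability $S_i(f)$, uses mean power $P(f)$ and sends a mean amount $R(f)$. The host is a relaxed policy whose overwrites are the repairs. By Lemmas \ref{Follower} and \ref{Repair}, its follower meets the constraints and sends, in expectation, at least
\[
K\left(R(f)-\beta/5\right)-2b^2dN-bN .
\]
Combining this with \eqref{Value} proves the theorem.
\end{proof}

We can now state the main result.

\begin{thm}
\label{Main}
Fix $L$, $T$, $\Pmax$ and $\epsilon\in(0,1]$. For every feasible instance of \eqref{Prob}--\eqref{Pow} and every $v>0$, Algorithm \ref{AlgMain} has threshold $v$, satisfies \eqref{RT} and \eqref{Pow}, and achieves
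\begin{equation}
\overline R\geq\Ropt-\min\left\{\frac{C_2}{v},\ G(v-\epsilon)+\epsilon\right\}.\label{MainEq}
\end{equation}
It does not use the rates $\lambda_i$ or $p_i$. The number of operations in slot $k$ is polynomial in $N$ and $\log k$. The expected averages over the first $K$ slots satisfy \eqref{RT}, \eqref{Pow} and \eqref{MainEq} up to an additive $O\big((1+v)NK^{-1/7}\big)$. The polynomial and the implied constant depend only on $L$, $T$, $\Pmax$ and $\epsilon$.
\end{thm}
\begin{proof}
If $v\geq v_0$, then $C_2/v\leq\epsilon$, so the minimum in \eqref{MainEq} is $C_2/v$. If $v<\epsilon$, then $G(v-\epsilon)=\Ropt$, so the second bound is trivial. Theorem \ref{DriftThm} settles both cases.

Now let $\epsilon\leq v<v_0$. By monotonicity, $G(v-\beta)+\beta\leq G(v-\epsilon)+\epsilon$. By \eqref{Gbound}, \eqref{Beta} and $C_2\geq m^2/2$,
\[
G(v-\beta)+\beta\leq\frac{C_2}{v+1/4}+\frac{C_2}{v(4v+1)}=\frac{C_2}{v}.
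\]
It therefore suffices to attain the throughput $R^*(v-\beta)-\beta$.

\emph{Estimates.} At least $n-1$ slots precede epoch $n$. By Hoeffding's inequality, all $2N$ estimates are within $n^{-1/3}$ of the true rates, except with probability at most $4N\exp(-2(n-1)n^{-2/3})$. Condition on a past for which they are. The true and the estimated laws of $H_n$ slots of input are then within $\delta_n$ in total variation. Exchanging one law for the other changes the expected per-slot deliveries, power and NRT amount of any $H_n$-slot policy by at most
\begin{equation}
\delta_n,\qquad\delta_n\Pmax,\qquad\delta_nm,\label{TV}
\end{equation}
respectively. Here a policy is taken to stay idle on any input history where it is otherwise undefined.

\emph{The estimated problem.} Take a feasible policy for the true rates, with threshold $v-\beta$ and throughput at least $R^*(v-\beta)-\delta_nm$. For a large enough integer $j$, its expected averages over the first $jH_n$ slots meet the constraints and this throughput to within the amounts \eqref{TV}.

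Define a policy for $H_n$ slots as follows. Pick one of these $j$ blocks uniformly. Simulate the preceding history under the true law, overwrite the queues with the simulated values, and continue the policy on the actual inputs. Under the true law, its expected averages are those just described. Repeat it independently, block after block, on inputs with the estimated law. Remove the overwrites, at most $N$ per block, by Lemma \ref{Follower} with threshold $v-\beta$.

By \eqref{TV}, the resulting policy delivers at least $\lambda_iq_i-2\delta_n\geq\hat\lambda_iq_i-3\delta_n$ to RT user $i$. Its power is at most $\Pavg+2\delta_n\Pmax$, and its throughput is at least
\[
R^*(v-\beta)-3\delta_nm-bN/H_n .
\]
So the problem posed in epoch $n$ is feasible, and its optimum at threshold $v-\beta$ is at least this quantity.

\emph{Performance.} Apply Theorem \ref{Known} to the estimated problem with $K=H_n$, and return to the true law using \eqref{TV}. The expected averages over epoch $n$ meet the original constraints and the throughput $R^*(v-\beta)-\beta$ up to
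\[
O(\delta_n+N/H_n)=O(Nn^{-1/6}).
\]
The event that an estimate is inaccurate contributes no more than this order. Slot $k$ belongs to an epoch with $n=\Theta(k^{6/7})$, and the last, incomplete epoch has $O(K^{1/7})$ slots. Averaging gives the error $O(NK^{-1/7})$, which tends to zero.

\emph{Complexity.} In epoch $n$, round the values of $c$ and the right sides in \eqref{LP} to multiples of $1/n$, in the direction that relaxes the constraints. This does not lower the value of the LP, and it adds $O(1/n)$ to the errors above. The LP then has rational data of length polynomial in $N$ and $\log n$, so it is solved in polynomial time. The remaining work in a slot consists of pairing, sampling and repairs. Since $\|e\|_1=O(N)$ and each repair raises a negative entry of $e$, this work is also polynomial.
\end{proof}

Theorem \ref{Main} says that a feasible causal policy, however complex and however well informed about the rates, cannot outperform Algorithm \ref{AlgMain} by more than $\epsilon$ packets per slot once the latter is given $\epsilon$ packets of extra buffer. The finite-time estimate shows that the polynomial complexity does not hide an exponentially long start-up period.

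\section{Comparison with the Existing Bound}
\label{Comparison}
In our notation, with $V=vL$, the gap in \cite[Theorem 3]{ET} and \cite[Theorem 3]{ETjournal} is
\[
\frac{C_1}{LV}=\frac{\NNR(1+m^2)}{2v}+\frac{\sum_{i\in\sNR}(q_i^2+1)+\Pmax^2+\Pavg^2}{2L^2v}.
\]
The first term alone is at least $C_2/v$. Hence \eqref{MainEq} is strictly stronger for every choice of parameters, at the same buffer size. For example, take the values $L=T=1$, $\Pmax=200$, $\Pavg=10$ and $q_i=0.3$ used in \cite{ET}, with ten users of each kind. The earlier bound is about $20200/v$, while $C_2/v$ is about $16.7/v$. Algorithm \ref{AlgDrift} alone attains this improvement.

The second term of \eqref{MainEq} can be far smaller than the first. Suppose that the total activity $W=\sum_{i\in\sNNR}\min\{\lambda_i,p_i\}$ is at least $4m$. Apply Lemma \ref{Saturate}, with $D=\lfloor W/(4m)\rfloor\geq W/(8m)$, to policies that approach $\Ropt$. For every $v\geq0$ this gives
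\[
G(v)\leq\frac1D+\frac{m(2m+8)}{W}\leq\frac{2m(m+8)}{W}.
\]
So, for identical NRT users with fixed positive rates, Algorithm \ref{AlgMain} has a gap of at most $\epsilon+O(1/\NNR)$ with buffers of only $1+\epsilon$ packets. In the same setting the earlier bound grows linearly with $\NNR$.

\section{Conclusions}
\label{Conclusion}
We studied joint scheduling and power allocation for RT and NRT users with independent Bernoulli arrivals, on-off channels and finite buffers. For fixed packet length, slot length and peak power, the best finite-buffer throughput can be approached within any fixed additive $\epsilon$, using $\epsilon$ packets of extra buffer, in time polynomial in the number of users. The algorithm meets the delivery and power constraints, needs no knowledge of the rates, and has an $O(1/v)$ gap uniformly in the number of users.

The constants in \eqref{Constants} are large, so Algorithm \ref{AlgLP} establishes tractability and is not a practical scheduler. We leave open whether the degree of the polynomial can be made independent of $\epsilon$, whether the extra buffer can be removed, and whether the result extends to general fading.

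\end{document}
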